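\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lss}{\ell_{ss}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Gu}{\overline{\Gamma}}
\newcommand{\Gl}{\underline{\Gamma}}

\begin{document}
\title{\bf Worst-Case Cost Bounds for Stochastic Model Predictive Control\\
with Initial State and Variance Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what it costs in closed loop to let the optimizer of a Stochastic Model
Predictive Control (SMPC) scheme interpolate between measurement and prediction.
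We consider linear Gaussian systems with a fixed LQR tube controller, and
objectives that add penalties on the initial error and variance, of total weight
$\kappa\ge1$, to the nominal cost. As the effective dimension of the plant grows,
the worst-case ratio of the average cost to the LQR cost tends to exactly $\kappa$
for a binary choice of the initial state, and to exactly $\kappa+1$ for
interpolation. For the scheme of Schl\"uter and Allg\"ower, which was stated to
attain the LQR cost, the ratio never exceeds $4$, and it comes arbitrarily close
to $3$ for a stable single-input plant with one input bound.
\end{abstract}

\section{Introduction}
Under unbounded disturbances, the measured state can make the optimal control
problem of a predictive controller infeasible. Stochastic MPC therefore often
plans from a nominal state, which need not equal the measurement. Following
robust tube MPC \cite{mayne}, this state can be left to the optimizer. The
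objective then has a second task, since it also decides how much of each
disturbance is handed to the constrained nominal system. In this work, we study
the long-run price of that decision, starting from the scheme in \cite{source}.

\subsubsection*{Related work}
Early schemes either reset the nominal state to the measurement or keep the last
prediction \cite{farina,hewing18}. This binary choice was relaxed to a line
segment in \cite{kz22,sa22}, and the variance is interpolated as well in
\cite{pan,source}. The relaxation can only lower the optimal value of each single
problem, and closed-loop gains from interpolation are reported in
\cite{kz22,source}. For our purposes, these schemes fall into two groups.

The first group minimizes the expected cost conditioned on the measurement. The
average cost is then at most that of the tube controller, both without
\cite{hewing20} and with interpolation \cite[Prop.~5]{kz22}.

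The second group charges the nominal trajectory and the error separately. In
\cite{farina,pan} the cost is taken under the predicted distribution, which adds a
variance term to the nominal cost. In \cite{source} a penalty on the initial error
is added as well, and \cite[Thm.~3]{source} states that the average cost is at
most that of the LQR. A similar bound is stated in \cite[Thm.~5]{pan}. The
analysis closest to ours is \cite[Thm.~3]{kzrelax}, for a free nominal state with
a penalty on the initial error. It combines the decrease of the optimal value with
Young's inequality and gives an upper bound with problem-dependent constants. We
use that argument in Theorem~\ref{thm:upper}. We are not aware of matching lower
bounds for this group, or of a result that separates interpolation from resets.

\subsubsection*{Contribution}
We study the second group for linear Gaussian systems with individual chance
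constraints and a fixed LQR tube gain. The initial error has weight $\lambda$, the
initial variance has weight $\mu$, and $\kappa=\lambda+\mu$. We bound the ratio of
the average cost to the LQR cost independently of the constraints and the horizon.
For $\kappa\ge1$, we construct plants that match these bounds in the limit of
large effective dimension: the worst case is $\kappa$ for resets and $\kappa+1$
for interpolation (Corollary~\ref{cor:main}). In this sense the relaxation costs
exactly one more LQR cost. If $\mu=0$ and $\lambda\ge1$, the value $1+\lambda$ for
interpolation is exact without any limit.

For \cite{source}, where $\lambda=\mu=1$, the worst case over all plants lies in
$[3,4]$. This disproves the bound in \cite[Thm.~3]{source} and replaces it. The
failure is not confined to special plants. For nondegenerate noise there is a
strict loss whenever the LQR violates a constraint in the interior of the
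full-tube feasible set (Theorem~\ref{thm:strict}).

\subsubsection*{Notation}
Predictions made at time $t$ carry a subscript, as in $z_k(t)$. We write
$\|x\|_Q^2=x^\top Qx$ and $a_+=\max\{a,0\}$. The standard normal distribution
function is $\Phi$, and $\E_t$ is the expectation given $w(0),\dots,w(t-1)$.

\section{Problem Setup}
The plant is
\begin{equation*}
x(t+1)=Ax(t)+Bu(t)+w(t),
\end{equation*}
with $(A,B)$ stabilizable, deterministic $x(0)$, and i.i.d.\ noise
$w(t)\sim\mathcal N(0,W)$, $W\neq0$. There are finitely many chance constraints
$\Prob(h_i^\top x\le d_i)\ge\varrho_i$ and $\Prob(h_j^\top u\le d_j)\ge\varrho_j$
with levels in $[\frac12,1)$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$
with $Q,R\succ0$.

Let $K$ be the LQR gain and $P$ the Riccati solution. Put $A_K=A+BK$,
$Q_K=Q+K^\top RK$ and $S=R+B^\top PB$. Then $P=A_K^\top PA_K+Q_K$ and
\begin{equation}\label{eq:square}
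\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2 .
\end{equation}
With the stationary variance $V_\infty=A_KV_\infty A_K^\top+W$, the average cost
of the LQR is $\lss=\tr(PW)=\tr(Q_KV_\infty)$. We measure a controller by
\begin{equation*}
\Gu=\limsup_{T\to\infty}\frac1{T\lss}\sum_{t<T}\E\,\ell(x(t),u(t))
\end{equation*}
and by the corresponding lower limit $\Gl$. The \emph{effective dimension}
\begin{equation*}
r=\lss^2\big/\tr\big[(Q_KV_\infty)^2\big]\ge1
\end{equation*}
counts the directions over which the LQR cost is spread. For $n$ independent
copies of a plant, $r\ge n$.

\section{Stochastic Model Predictive Control}
We recall the scheme of \cite{source} and embed it in a family with two weights.

\subsection{Initialization and Constraints}
At time $t$, let $\hat z=z_1(t-1)$ and $\hat V=V_1(t-1)$ be the last predicted
nominal state and variance, and let $\hat e=x(t)-\hat z$. The prediction is
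\begin{equation}\label{eq:pred}
\begin{gathered}
e_0=\xi\hat e,\qquad z_0=x(t)-e_0,\qquad V_0=\xi^2\hat V,\qquad \xi\in\Xi,\\
z_{k+1}=Az_k+Bv_k,\qquad V_{k+1}=A_KV_kA_K^\top+W .
\end{gathered}
\end{equation}
We speak of \emph{interpolation} if $\Xi=[0,1]$ and of \emph{resets} if
$\Xi=\{0,1\}$. The constraints, for $0\le k<N$, are
\begin{equation}\label{eq:con}
\begin{gathered}
h_i^\top z_k\le d_i-\Phi^{-1}(\varrho_i)\sqrt{h_i^\top V_kh_i},\\
h_j^\top v_k\le d_j-\Phi^{-1}(\varrho_j)\sqrt{h_j^\top KV_kK^\top h_j},
\qquad z_N\in\mathcal Z_F .
\end{gathered}
\end{equation}
The terminal set $\mathcal Z_F\ni0$ is closed, convex and $A_K$-invariant. On it,
$(z,Kz)$ satisfies the constraints tightened with $V_\infty$.

\subsection{Cost Function}
With the offsets $c_k=v_k-Kz_k$, identity \eqref{eq:square} gives the nominal cost
\begin{equation}\label{eq:nom}
J_N=\sum_{k<N}\ell(z_k,v_k)+\|z_N\|_P^2=\|z_0\|_P^2+\sum_{k<N}\|c_k\|_S^2 .
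\end{equation}
For weights $\lambda,\mu\ge0$ with $\kappa=\lambda+\mu>0$, the objective is
\begin{equation}\label{eq:cost}
J=J_N+\lambda\|e_0\|_P^2+\mu\tr(PV_0).
\end{equation}
Since $\sum_{k<N}\tr(Q_KV_k)+\tr(PV_N)=\tr(PV_0)+N\lss$, the objective
\cite[(8a)]{source} is, up to a constant, the case
$\lambda=\mu=1$.\footnote{We read the matrix $P$ of \cite{source} as the Riccati
solution, as its derivation requires.} The case $(\lambda,\mu)=(0,1)$ is the
fixed-gain, state-feedback counterpart of the objectives in \cite{farina,pan}.
The case $\mu=0$ is a penalty of the kind used in \cite{kzrelax}.

By contrast, the expected cost conditioned on $x(t)$ is
$J_N+2z_0^\top Pe_0+\|e_0\|_P^2$ plus a constant. It has a cross term and does not
depend on $V_0$. The proof of \cite[Thm.~3]{source} identifies it with
\eqref{eq:cost}, and this is the step that fails.

\subsection{SMPC Scheme}
At each time, \eqref{eq:cost} is minimized over $\xi$ and $v_0,\dots,v_{N-1}$
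subject to \eqref{eq:pred} and \eqref{eq:con}, with ties broken measurably. We
write $J^*(t)$ for the minimum and $z(t),v(t),e(t),V(t),c(t)$ for the optimal
values at $k=0$. The input is $u(t)=v(t)+Ke(t)=Kx(t)+c(t)$, so that
\begin{equation}\label{eq:err}
e(t+1)=\xi(t+1)\big(A_Ke(t)+w(t)\big),\qquad
V(t+1)=\xi(t+1)^2\big(A_KV(t)A_K^\top+W\big).
\end{equation}
The scheme starts with $\xi(0)=0$, and this first problem is assumed feasible. An
\emph{instance} is a choice of plant, stage cost, constraints, horizon, terminal
set and initial state with the above properties.

\begin{remark}
We study the cost only. We neither use nor claim closed-loop satisfaction of the
chance constraints. Schemes that also optimize the feedback, as \cite{farina,pan}
do, are not covered.
\end{remark}

\section{Theoretical Guarantees}
The usual shifted candidate gives a budget for the nominal cost, the error and the
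variance.

\begin{lemma}\label{lem:budget}
For either $\Xi$, the scheme is recursively feasible, and for all $T$
\begin{equation*}
\sum_{t<T}\E\Big[\ell(z(t),v(t))+\lambda\|e(t)\|_{Q_K}^2+\mu\tr(Q_KV(t))\Big]
\le J^*(0)+T\kappa\lss .
\end{equation*}
\end{lemma}
\begin{proof}
By induction $V_k(t)\preceq V_\infty$. Hence $\xi=1$ with the shifted inputs,
extended by $Kz_N$, is feasible at time $t+1$. Its nominal cost is
$J_N(t)-\ell(z(t),v(t))$. Moreover,
\begin{align*}
\E_t\|A_Ke(t)+w(t)\|_P^2&=\|e(t)\|_P^2-\|e(t)\|_{Q_K}^2+\lss,\\
\tr\big(P(A_KV(t)A_K^\top+W)\big)&=\tr(PV(t))-\tr(Q_KV(t))+\lss .
\end{align*}
Bound $J^*(t+1)$ by the cost of this candidate, sum over $t$, and use $J^*\ge0$.
\end{proof}

\subsection{Error and Variance in Closed-Loop}
Since $\xi$ depends on the noise, $V(t)$ is in general not the variance of $e(t)$.
Its weighted trace nevertheless tracks the error when $r$ is large.

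Fix $t$ and let $Ce=(Q^{1/2}e,R^{1/2}Ke)$. For $s<t$, let
$\zeta_s=CA_K^{t-s-1}w(s)$, with variance $\Sigma_s$. Then
$\sum_{s<t}\Sigma_s\preceq\Sigma:=CV_\infty C^\top$, where $\tr\Sigma=\lss$ and
$\tr\Sigma^2=\lss^2/r$.

\begin{lemma}\label{lem:var}
For either $\Xi$ and all $t$,
\begin{equation*}
\E\|e(t)\|_{Q_K}^2\le\lss,\qquad
\E\Big|\|e(t)\|_{Q_K}^2-\tr(Q_KV(t))\Big|\le\sqrt{2/r}\;\lss .
\end{equation*}
\end{lemma}
\begin{proof}
Put $C_s=CA_K^{t-s}$, $Y_s=C_se(s)$ and $H_s=\|Y_s\|^2-\tr(C_sV(s)C_s^\top)$. Then
$Y_0=0$, $H_0=0$, and by \eqref{eq:err}
\begin{equation*}
Y_{s+1}=\xi(s+1)(Y_s+\zeta_s),\qquad
H_{s+1}=\xi(s+1)^2\big(H_s+2Y_s^\top\zeta_s+\|\zeta_s\|^2-\tr\Sigma_s\big).
\end{equation*}
We bound $\xi$ by one before taking expectations. As $\zeta_s$ is independent of
$(Y_s,H_s)$, this gives $\E[Y_sY_s^\top]\preceq\sum_{i<s}\Sigma_i$, and hence the
first claim. It also gives
\begin{equation*}
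\E H_{s+1}^2\le\E H_s^2+4\sum_{i<s}\tr(\Sigma_i\Sigma_s)+2\tr\Sigma_s^2 .
\end{equation*}
Summing, $\E H_t^2\le2\tr[(\sum_{s<t}\Sigma_s)^2]\le2\lss^2/r$.
\end{proof}

\subsection{Upper Bounds on the Cost}
\begin{theorem}\label{thm:upper}
For every instance and either $\Xi$, with $\alpha=\max\{\lambda,\sqrt\mu\}$,
\begin{equation*}
\Gu\le\min\Big\{\Big(1+\frac1\alpha\Big)(\alpha+\mu),\;
(1+\kappa)\Big(1+\frac\mu\kappa\sqrt{2/r}\Big)\Big\}.
\end{equation*}
In particular, $\Gu\le1+\lambda$ if $\mu=0$, and
$\Gu\le\min\{4,\,3+3/\sqrt{2r}\}$ if $\lambda=\mu=1$.
\end{theorem}
\begin{proof}
Let $Z$ and $E$ be the averages over $t<T$ of $\E\ell(z,v)/\lss$ and
$\E\|e\|_{Q_K}^2/\lss$. Up to terms of order $1/T$, Lemmas~\ref{lem:budget} and
\ref{lem:var} give
\begin{equation}\label{eq:ZE}
E\le1,\qquad Z+\lambda E\le\kappa,\qquad Z+\kappa E\le\kappa+\mu\sqrt{2/r}.
\end{equation}
The first two imply $Z+\alpha E\le\alpha+\mu$. By Young's inequality,
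$\ell(x,u)\le(1+1/a)(\ell(z,v)+a\|e\|_{Q_K}^2)$ for every $a>0$. Take $a=\alpha$
and $a=\kappa$.
\end{proof}

This proof allows the nominal trajectory and the error to be perfectly aligned.
With resets, the two are driven by disjoint stretches of the noise. The optimizer
chooses these stretches, but in large dimension it cannot align them.

\begin{theorem}\label{thm:reset}
For every instance and $\Xi=\{0,1\}$,
\begin{equation*}
\Gu\le\max\{1,\kappa\}+\mu\sqrt{2/r}+5\sqrt\kappa\,r^{-1/4}.
\end{equation*}
\end{theorem}
\begin{proof}
Fix $t$ and let $\bar y=(Q^{1/2}z(t),R^{1/2}v(t))$, so that
$\ell(x(t),u(t))=\|\bar y+Ce(t)\|^2$. Given $(z_0,V_0)$, the optimal inputs are
unique by strict convexity. Thus, if $s\le t$ is the last time with $\xi(s)=0$,
then $\bar y$ is a fixed function of $x(s)$ and $t-s$. For every $s\le t$, let
$n_s$ be the unit vector in the direction of this function, and $n_s=0$ where it
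is zero or undefined. Put
\begin{gather*}
I_s=\{i:\ s\le i<t,\ \xi(s)=0,\ \xi(s+1)=\dots=\xi(i)=1\},\\
X_s=\sum_{i\in I_s}n_s^\top\zeta_i,\qquad
D_s=\sum_{i\in I_s}n_s^\top\Sigma_in_s .
\end{gather*}
By \eqref{eq:err}, $|\bar y^\top Ce(t)|\le\|\bar y\|\max_s|X_s|$.

For $i\ge s$, both $n_s$ and the event $i\in I_s$ are known before $w(i)$ is
drawn. So $X_s$ is a sum of conditionally Gaussian increments with total
conditional variance $D_s$, and the fourth Hermite martingale gives
$\E[X_s^4-6X_s^2D_s+3D_s^2]=0$. By Cauchy--Schwarz, $\E X_s^4\le36\,\E D_s^2$. The
sets $I_s$ are disjoint, so
\begin{equation*}
\sum_sD_s^2\le\sum_s\tr\Big[\Big(\sum_{i\in I_s}\Sigma_i\Big)^2\Big]
\le\tr\Sigma^2 .
\end{equation*}
Hence $\E\max_sX_s^2\le(\sum_s\E X_s^4)^{1/2}\le6\lss/\sqrt r$. The normalized
average cost is therefore at most $Z+E+2\sqrt{6Z}\,r^{-1/4}$, and \eqref{eq:ZE}
concludes the proof.
\end{proof}

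\subsection{Strict Loss of Performance}
Our lower bounds all count the offsets that are actually applied.

\begin{lemma}\label{lem:excess}
For either $\Xi$,
$\Gl\ge1+\liminf_{T\to\infty}(T\lss)^{-1}\sum_{t<T}\E\|c(t)\|_S^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:square},
\begin{equation}\label{eq:sum}
\sum_{t<T}\E\ell(x(t),u(t))
=T\lss+\sum_{t<T}\E\|c(t)\|_S^2+\|x(0)\|_P^2-\E\|x(T)\|_P^2 .
\end{equation}
Theorem~\ref{thm:upper} and $Q\succ0$ give $\sum_{t\le T}\E\|x(t)\|_P^2=O(T)$. So
$\E\|x(T')\|_P^2=O(\sqrt T)$ for some $T'\in[T-\sqrt T,T]$. Apply \eqref{eq:sum}
at $T'$ and use $\ell\ge0$.
\end{proof}

Let $\mathcal F$ be the full-tube feasible set, that is, the set of $z_0$ from
which \eqref{eq:con} can be met with $V_0=V_\infty$.

\begin{theorem}\label{thm:strict}
Let $\Xi=[0,1]$, $\lambda>0$ and $W\succ0$. Suppose that some interior point
$z^\circ$ of $\mathcal F$ satisfies $h_j^\top Kz^\circ>d_j$ for an input
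constraint, or $h_i^\top A_Kz^\circ>d_i$ for a state constraint. Then $\Gl>1$.
\end{theorem}
\begin{proof}
Let $g(z)$ be $h_j^\top Kz-d_j$ or $h_i^\top A_Kz-d_i$, respectively. The
constraint on $v_0$ or $z_1$ implies $g(z(t))\le C_0\|c(t)\|$ for a constant $C_0$.
Choose a closed ball $\mathcal B$ in the interior of $\mathcal F$ on which
$g\ge4\delta>0$. The optimal nominal cost for $V_0=V_\infty$ is convex and finite
on $\mathcal F$, hence at most some $J_{\mathcal B}$ on $\mathcal B$. This bound
persists for $V_0\preceq V_\infty$.

Given the past at time $t-1$, the vector $\hat z$ is known and
$\hat e\sim\mathcal N(A_Ke(t-1),W)$. By Lemmas~\ref{lem:budget} and \ref{lem:var}
and Markov's inequality, $(\hat z,e(t-1))$ lies in a fixed compact set with
time-averaged probability at least $\frac12$. On this event we exhibit a ball of
values of $\hat e$, with bounded center and radius bounded below, that force
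$g(z(t))\ge\delta$. As $W\succ0$, Lemma~\ref{lem:excess} then gives the claim.

If $g(\hat z)\ge2\delta$, a small ball around the origin does this. Otherwise,
take $\hat e=\Lambda(z'-\hat z)$ with $z'\in\mathcal B$ and a large constant
$\Lambda$. Then $2\delta\le g(z')-g(\hat z)\le G$ for a constant $G$, so
$\|z'-\hat z\|_P$ is bounded below. The possible initializations are
\begin{equation*}
z_0=\hat z+\sigma(z'-\hat z),\qquad e_0=(\Lambda-\sigma)(z'-\hat z),
\qquad 0\le\sigma\le\Lambda .
\end{equation*}
If $g(z_0)<\delta$, then $1-\sigma\ge3\delta/G$. The variance term does not
increase with $\sigma$. So the objective at such a $\sigma$ exceeds the optimal
one at the feasible choice $\sigma=1$ by at least
$6\lambda(\Lambda-1)(\delta/G)\|z'-\hat z\|_P^2-J_{\mathcal B}$. This is positive
for large $\Lambda$.
\end{proof}

For example, take the scalar integrator with the constraints
$\Prob(\pm u\le d)\ge\varrho$, where $d>\Phi^{-1}(\varrho)|K|\sqrt{V_\infty}$.
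Then $\mathcal F$ grows without bound in $N$, so the theorem applies for all long
horizons.

\begin{remark}
The loss can be avoided. Add, for $t\ge1$, the convex constraint
$\sum_{k=0}^{N-1}\|c_k(t)\|_S^2\le\sum_{k=1}^{N-1}\|c_k(t-1)\|_S^2$, in the spirit
of \cite{scokaert}. The shifted candidate satisfies it. It bounds
$\sum_t\|c(t)\|_S^2$ by a constant, so $\Gu\le1$ by \eqref{eq:sum}. The objective
of \cite{kz22} enforces this inequality automatically.
\end{remark}

\section{Worst-Case Examples}
Both examples start at $x(0)=0$, and each input is subject only to
$\Prob(\pm u\le d)\ge\varrho$. The LQR satisfies these constraints at all times,
so none of the loss is needed to meet them. We put $q=\Phi^{-1}(\varrho)\ge0$.
Each copy of a plant is driven by its own two independent standard normal
sequences $\omega$ and $\tilde\omega$.

\subsection{Interpolation}
\begin{theorem}\label{thm:lower}
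Let $\Xi=[0,1]$, $\kappa\ge1$, $\varrho\in[\frac12,1)$, $n\ge1$ and
$\varepsilon>0$. There is an instance consisting of $n$ independent copies of a
stable single-input plant, each with one symmetric input bound at level $\varrho$,
for which $\Gl\ge1+\kappa-\varepsilon$.
\end{theorem}

Let $m$ be a large even integer, and put $M=m^2$, $L=m^4$ and $\eta=m^{-10}$. One
copy has the states $p_1,\dots,p_m,b,f,s_1,\dots,s_L$. With the abbreviations
$g=M(p_m+b)$ and $c=u+g$, its dynamics, cost and bound are
\begin{gather*}
p_1^+=\omega,\qquad p_{k+1}^+=p_k,\qquad b^+=\sqrt m\,\tilde\omega,\\
f^+=p_m+\kappa c+\eta g/\kappa,\qquad s_1^+=p_m-c,\qquad s_{j+1}^+=s_j,\\
\ell=f^2+\frac\kappa L\sum_js_j^2+\eta\Big(\sum_kp_k^2+b^2+u^2\Big),
\qquad d=qM\sqrt{1+m}+\eta .
\end{gather*}
The system matrix is nilpotent. Take any $N\ge m+L$ and any admissible terminal
set, for instance $\{0\}$. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to
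$m\to\infty$ with $\lambda,\mu,q,n$ fixed.

An input enters the infinite-horizon cost only through
\begin{equation*}
\eta u^2+(f^+)^2+\kappa(s_1^+)^2
=(\kappa^2+\kappa+\eta)c^2+\eta g^2+(p_m+\eta g/\kappa)^2+\kappa p_m^2 .
\end{equation*}
Hence $Kx=-g$, so $c$ is the offset from the LQR. Per copy,
$S=\kappa(1+\kappa)+\eta$ and
\begin{equation}\label{eq:P}
\|x\|_P^2=\|(p,b,f)\|_{P'}^2+\kappa\sum_{j=1}^L\pi_js_j^2,
\qquad \pi_j=\frac{L+1-j}L,\qquad\|P'\|=O(1).
\end{equation}
Moreover, $\lss=n(1+\kappa+o(1))$.

The mechanism is as follows. The optimizer gains by moving error from the long
line $s$ to the nominal state. The same $\xi$ acts on the short line $p$, where
the large gain $M$ and the input bound turn a small nominal state into an offset.
The two effects balance at $c\approx p_m$, which costs $(1+\kappa)^2$ instead of
$1+\kappa$. The state $b$ only serves to keep the shrinking tube from releasing
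the input bound.

Define $\theta_0=1$ and
\begin{equation*}
\theta_k(t)=\prod_{i=0}^{k-1}\xi(t-i),\qquad \gamma=1-\xi,\qquad
\phi=1-\theta_m,\qquad \Theta=\sum_{j=0}^{L-1}\theta_j .
\end{equation*}
Omitted time arguments are $t$. By \eqref{eq:err}, $\theta_k(t)$ is the fraction
of $w(t-k)$ that remains in $e(t)$. We do not need to show that $\xi(t)$ settles,
because the following inequality holds for every sequence.

\begin{lemma}\label{lem:storage}
Let $U_l=\sum_{j=0}^{l-1}(2\theta_j^2-\theta_j)$. For any sequence $\xi$ in $[0,1]$,
\begin{equation*}
\sum_{l=1}^LU_l(t-L+l)\ge\Theta(t)^2/6 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $D_l=\sum_{j<l}(\theta_j-\theta_j^2)$ and $F_l=\frac12U_l^2+D_l^2$. If all
$\theta_j$ are multiplied by $\sigma>0$, then
$\sigma\partial_\sigma U_l=3U_l+2D_l$ and $\sigma\partial_\sigma D_l=-U_l$. Hence
$\sigma\partial_\sigma F_l=3U_l^2\ge0$, and scaling by a number in $[0,1]$ does not
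increase $F_l$. The list $(\theta_j(t))_{j\le l}$ arises from
$(\theta_j(t-1))_{j<l}$ by scaling with $\xi(t)$ and prepending a one. Prepending
raises $U$ by one and leaves $D$ unchanged. Thus
$F_{l+1}(t)\le F_l(t-1)+U_{l+1}(t)$. Iterate from $F_0=0$, and note that
$\Theta^2=(U_L+2D_L)^2\le6F_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Times $t<3L$ do not affect averages and are ignored.

\emph{Step 1: Optimality condition.} Fix $\xi(t)\in[0,1]$ and one copy. For
$1\le k<m$, put
\begin{equation*}
a_k=(1-\theta_k)\omega(t-k),\qquad a_k'=\theta_k\omega(t-k),\qquad
\Delta_k=d-qM\sqrt{\theta_k^2+m},
\end{equation*}
and further
\begin{gather*}
a_m=\phi\,\omega(t-m)+\gamma\sqrt m\,\tilde\omega(t-1),\qquad
a_m'=\theta_m\omega(t-m)+\xi\sqrt m\,\tilde\omega(t-1),\\
\Delta_m=d-qM\sqrt{\theta_m^2+m\xi^2}.
\end{gather*}
The tightened input bounds read $|c_{m-k}-Ma_k|\le\Delta_k$ for $1\le k\le m$, and
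$|c_i|\le\eta$ for $i\ge m$. By \eqref{eq:nom}, the optimal offsets are
\begin{equation}\label{eq:c}
c_{m-k}=\operatorname{sign}(a_k)\,(M|a_k|-\Delta_k)_+,\qquad c_i=0\quad(i\ge m).
\end{equation}
Indeed, they give $z_N=0$, so the terminal constraint holds. In particular every
$\xi$ is feasible.

Now let $\xi$ be optimal and replace it by $\sigma\xi$, $0\le\sigma\le1$. No
$\Delta_k$ decreases, so the new optimal cost is at most
\begin{equation*}
\|x-\sigma e\|_P^2+\sigma^2\big(\lambda\|e\|_P^2+\mu\tr(PV)\big)
+S\sum_{\text{copies}}\sum_{k=1}^m\big(M|a_k+(1-\sigma)a_k'|-\Delta_k\big)_+^2,
\end{equation*}
with equality at $\sigma=1$. The derivative at $\sigma=1$ is thus nonpositive,
which gives
\begin{equation}\label{eq:kkt}
(1+\lambda)\|e\|_P^2+\mu\tr(PV)-x^\top Pe
\le SM^2\sum_{\text{copies}}\sum_{k=1}^m|a_k||a_k'| .
\end{equation}
We also record that
\begin{equation}\label{eq:Delta}
\Delta_m\le\eta+qM(\phi+\sqrt m\,\gamma),\qquad
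\Delta_m\le\eta+2qM(\phi+m\gamma)/\sqrt m .
\end{equation}
The first is the triangle inequality in the plane. The second uses
$\sqrt a-\sqrt{a'}\le(a-a')/\sqrt a$ for $a\ge a'$.

\emph{Step 2: Averages and typical noise.} Write $\av X$ for the limit of
$\frac1T\sum_{t<T}\E X(t)$ along a sequence of $T$ that attains the lower limit in
Lemma~\ref{lem:excess}. We thin this sequence so that the finitely many averages
below exist. They are invariant under time shifts. By Lemma~\ref{lem:excess},
\begin{equation*}
\Gl\ge1+(\kappa+o(1))\av{\|c\|^2}/n .
\end{equation*}
We may therefore assume $\av{\|c\|^2}\le n$, and it suffices to prove
$\av{c^2}\ge1-o(1)$ for each copy.

Let $\beta=\log^2m$ and $\delta=(1-\Phi(q+1))^2/4$. Call $t$ \emph{typical} if the
following hold in each copy:
\begin{enumerate}
\item[(a)] $\omega^2,\tilde\omega^2\le\beta$ at all times in $[t-2L,t+2L]$;
\item[(b)] $|\sum_{\tau\in I}(\omega(\tau)^2-1)|\le\beta\sqrt{|I|}$ for every
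interval $I\subseteq[t-2L,t+2L]$;
\item[(c)] at least $\delta m$ times $\tau\in[t,t+m/2)$ have both
$\omega(\tau-m)\ge q+1$ and $\tilde\omega(\tau-1)\ge q+1$.
\end{enumerate}
By Gaussian, chi-squared and binomial tail bounds and a union bound, $t$ fails to
be typical with probability smaller than every power of $1/m$. By \eqref{eq:c},
every quantity below is bounded by a fixed polynomial in $m$ and in the largest
noise magnitude in this window. By Cauchy--Schwarz, an inequality that holds at
typical times thus holds for the averages, up to an error smaller than every power
of $1/m$. We omit these errors, and we estimate each copy separately.

\emph{Step 3: The interpolation is slow.} At the times $\tau$ in (c),
\eqref{eq:c} and the first bound in \eqref{eq:Delta} give
$c(\tau)\ge M\phi(\tau)-\eta$. Also $\phi(\tau)\ge1-\theta_{m/2}(t)$. Hence
\begin{equation*}
\delta mM^2\big(1-\theta_{m/2}(t)\big)^2
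\le2\sum_{\tau=t}^{t+m/2-1}\big(c(\tau)^2+\eta^2\big).
\end{equation*}
Averaging and using $\phi(t)\le(1-\theta_{m/2}(t))+(1-\theta_{m/2}(t-m/2))$, we get
\begin{equation}\label{eq:slow}
\av{\gamma^2}\le\av{\phi^2}=O(m^{-4}).
\end{equation}
We have $\phi=\sum_{i<m}\theta_i\gamma(t-i)$, and both $1-\theta_i$ and
$\gamma(t-i)$ are at most $\phi$ for $0\le i<m$. Therefore
\begin{equation}\label{eq:lin}
\phi\le\sum_{i=0}^{m-1}\gamma(t-i)\le\phi+m\phi^2 .
\end{equation}
It follows that the normalized rate $y:=m^3\av\gamma$ is $O(1)$. We will show that
$y\ge1-o(1)$.

\emph{Step 4: The right-hand side of \eqref{eq:kkt}.} Since
$1-\theta_k\le\sum_{i<k}\gamma(t-i)$, properties (b) and (a) give
\begin{equation*}
\sum_{k<m}|a_k||a_k'|\le\sum_{i=0}^{m-1}\gamma(t-i)\big(m-1-i+\beta\sqrt m\big),
\qquad |a_m||a_m'|\le\beta(\phi+\sqrt m\,\gamma)(1+\sqrt m).
\end{equation*}
As $\av\phi\le m\av\gamma$, the sum of the two has average at most
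$\av\gamma(m^2/2+O(\beta m^{3/2}))$. So the right-hand side of \eqref{eq:kkt} has,
per copy, average at most
\begin{equation}\label{eq:rhs}
\kappa m^3\big(\tfrac12(1+\kappa)y+o(1)\big).
\end{equation}

\emph{Step 5: The left-hand side of \eqref{eq:kkt}.} The $(p,b,f)$-parts of $x$ and
$e$ have average squared norm $O(m)$. By \eqref{eq:P}, they contribute at least
$-O(m)$. Put $\omega_j=\omega(t-m-j)$. The $s_j$-component of $x$ is
$\omega_j-c(t-j)$, that of $e$ is $\theta_{m+j}\omega_j$, and the corresponding
diagonal entry of $V$ is $\theta_{m+j}^2$. The $s$-part thus contributes
$\kappa(X_1+X_2)$, where
\begin{equation*}
X_1=\sum_{j=1}^L\pi_j\Big[\big((1+\lambda)\omega_j^2+\mu\big)\theta_{m+j}^2
-\omega_j^2\theta_{m+j}\Big],\qquad
X_2=\sum_{j=1}^L\pi_j\theta_{m+j}\,c(t-j)\,\omega_j .
\end{equation*}

In $X_1$, the weights $\pi_j\theta_{m+j}$ and $\pi_j\theta_{m+j}^2$ lie in $[0,1]$
and are nonincreasing in $j$. By Abel summation and (b), replacing $\omega_j^2$ by
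one changes $X_1$ by $O(\beta m^2)$. Replacing $\theta_{m+j}$ by $\theta_{j-1}$ then
changes it by $O(m)$, since $\sum_j(\theta_{j-1}-\theta_{m+j})\le m+1$. So
\begin{equation*}
X_1=\frac1L\sum_{l=1}^LU_l
+(\kappa-1)\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)\theta_j^2+o(m^3).
\end{equation*}
From $0\le e^{-2\gamma}-\xi^2\le\gamma^2$ we get
$\theta_j^2\ge\exp(-2\sum_{i<j}\gamma(t-i))-\sum_{i<j}\gamma(t-i)^2$. Jensen's
inequality and \eqref{eq:slow} give
$\av{\theta_j^2}\ge e^{-2j\av\gamma}-O(jm^{-4})$. Fix an integer $H$. As
$\kappa\ge1$, we may keep only the terms $j<Hm^3$ of the second sum. With
Lemma~\ref{lem:storage} for the first sum,
\begin{equation}\label{eq:X1}
\av{X_1}\ge\frac{\av{\Theta^2}}{6L}
+(\kappa-1)m^3\int_0^He^{-2\sigma y}\,d\sigma-o(m^3).
\end{equation}

For $X_2$, the constraint $|c-Ma_m|\le\Delta_m$, the second bound in
\eqref{eq:Delta} and (a) give, for $t-L\le\tau\le t$,
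\begin{equation}\label{eq:cw}
c(\tau)\,\omega(\tau-m)\ge M\phi(\tau)\,\omega(\tau-m)^2
-(1+2q)\beta m^{3/2}\big(\phi(\tau)+m\gamma(\tau)\big)-\eta\beta .
\end{equation}
We insert this with $\tau=t-j$. The identities
$\theta_j\phi(t-j)=\theta_j-\theta_{j+m}$ and
$\theta_j\gamma(t-j)=\theta_j-\theta_{j+1}$ telescope. So the last two terms of
\eqref{eq:cw} contribute $O(\beta m^{5/2})$ to $X_2$. For the main term, write
\begin{equation*}
\theta_{m+j}\phi(t-j)=\sum_{i=j}^{j+m-1}(\theta_i-\theta_{i+1})
-\theta_j\phi(t-j)^2 .
\end{equation*}
By \eqref{eq:slow}, the part with $\phi^2$ contributes
$O(ML\beta m^{-4})=O(\beta m^2)$ on average. In the other part, we exchange the
sums and keep only $m\le i\le L$. By (b), it is at least
\begin{align*}
M\sum_{i=m}^L(\theta_i-\theta_{i+1})\sum_{j=i-m+1}^i\pi_j\omega_j^2
&\ge M(m-\beta\sqrt m)\sum_{i=m}^L\pi_i(\theta_i-\theta_{i+1})\\
&\ge M(m-\beta\sqrt m)\big(\pi_m\theta_m-\Theta/L\big),
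\end{align*}
where the last step is summation by parts. Since $\pi_m\av{\theta_m}=1-o(1)$,
\begin{equation}\label{eq:X2}
\av{X_2}\ge m^3\big(1-\av\Theta/L\big)-o(m^3).
\end{equation}

\emph{Step 6: The rate and the offset.} Add \eqref{eq:X1} and \eqref{eq:X2}. The
terms in $\Theta$ are harmless, since $(\Theta^2/6-m^3\Theta)/L\ge-\frac32m^2$.
Comparing with \eqref{eq:rhs} through \eqref{eq:kkt}, every limit point $y_*$ of $y$
satisfies
\begin{equation*}
\tfrac12(1+\kappa)y_*\ge1+(\kappa-1)\int_0^He^{-2\sigma y_*}\,d\sigma .
\end{equation*}
Thus $y_*>0$, and $H\to\infty$ gives
$(y_*-1)\big((1+\kappa)y_*+\kappa-1\big)\ge0$. Hence $y\ge1-o(1)$.

Finally, average \eqref{eq:cw} at $\tau=t$. Its error terms give
$O(\beta m^{-1/2})$. By \eqref{eq:lin}, \eqref{eq:slow}, a time shift and (b),
\begin{equation*}
\av{c(t)\,\omega(t-m)}
\ge M\Big\langle\gamma(t)\sum_{l=1}^m\omega(t-l)^2\Big\rangle-o(1)
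\ge y-o(1).
\end{equation*}
As $\av{\omega^2}=1$, Cauchy--Schwarz yields $\av{c^2}\ge1-o(1)$.
\end{proof}

\subsection{Resets}
\begin{theorem}\label{thm:lowerreset}
Let $\Xi=\{0,1\}$, $\kappa\ge1$, $\varrho\in[\frac12,1)$ and $\varepsilon>0$. There
are instances with level $\varrho$ and arbitrarily large $r$ for which
$\Gl\ge\kappa-\varepsilon$.
\end{theorem}
\begin{proof}
For $\kappa=1$, use Lemma~\ref{lem:excess}. Otherwise, fix $L\ge2$ with
$D:=(\kappa-1)L-1>0$, and choose $M>0$ with $M^2\,\E(|\tilde\omega|-q)_+^2=D$. With
$\eta=1/n$ and $N\ge L$, take $n$ copies of the plant with states
$b,f,s_1,\dots,s_L$ and
\begin{gather*}
b^+=\tilde\omega,\qquad f^+=u+(1+\eta)Mb,\qquad s_1^+=\omega,\qquad s_{j+1}^+=s_j,\\
\ell=f^2+s_L^2+\eta\Big(b^2+u^2+\sum_js_j^2\Big),\qquad d=qM+\eta .
\end{gather*}
We let $n\to\infty$. For $c=u+Mb$ we have
$\eta u^2+(f^+)^2=(1+\eta)(c^2+\eta M^2b^2)$. So $Kx=-Mb$ and $S=1+\eta$ per copy,
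$\lss=n(1+o(1))$, and $\tr(PV_\infty)=n(L+o(1))$.

For $\xi(t)=1$, all optimal offsets vanish. For $\xi(t)=0$, only $c_0$ can be
nonzero, with $|c_0|=(M|\tilde\omega(t-1)|-d)_+$ in each copy. Both choices give
$z_N=0$ and are feasible. Let $x^\circ(t)=\sum_{k=1}^LA_K^{k-1}w(t-k)$, and consider
a block of $L$ consecutive times after time $L$. By the law of large numbers over
the copies, with probability $1-o(1)$ uniformly in the block, all its times satisfy
\begin{equation*}
\|x^\circ(t)\|_P^2=n(L+o(1)),\qquad
S\sum_{\text{copies}}(M|\tilde\omega(t-1)|-d)_+^2=n(D+o(1)).
\end{equation*}
On this event, suppose that $\xi=1$ at the first $L-1$ times of the block. At its
last time, $\hat z=0$, $x=x^\circ$ and $\hat V=V_\infty$. Then $\xi=1$ costs
$n(\kappa L+o(1))$, while $\xi=0$ costs $n(L+D+o(1))=n(\kappa L-1+o(1))$. So the
block contains a reset, and every reset applies $\|c\|_S^2=n(D+o(1))$.
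Lemma~\ref{lem:excess} gives $\Gl\ge1+D/L-o(1)=\kappa-1/L-o(1)$. Take $L$ large,
and recall that $r\ge n$.
\end{proof}

\subsection{Closed-Loop Performance}
Let $\Gamma_\Xi(r_0)$ be the supremum of $\Gu$ over all instances with $r\ge r_0$.

\begin{corollary}\label{cor:main}
If $\kappa\ge1$, then
\begin{equation*}
\lim_{r_0\to\infty}\Gamma_{\{0,1\}}(r_0)=\kappa,\qquad
\lim_{r_0\to\infty}\Gamma_{[0,1]}(r_0)=\kappa+1 .
\end{equation*}
If $\mu=0$ and $\lambda\ge1$, then $\Gamma_{[0,1]}(r_0)=1+\lambda$ for all $r_0$. If
$\lambda=\mu=1$, then $3\le\Gamma_{[0,1]}(1)\le4$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:reset} and \ref{thm:lowerreset} for resets, and
Theorems~\ref{thm:upper} and \ref{thm:lower} with $n\ge r_0$ for interpolation.
\end{proof}

The gap appears on one and the same plant, since Theorem~\ref{thm:reset} applies to
the instances of Theorem~\ref{thm:lower}. For $(\lambda,\mu)=(0,1)$ and large $n$,
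resets are nearly optimal on these instances, whereas interpolation roughly doubles
the cost.

\section{Conclusion}
For fixed-gain SMPC that charges the nominal trajectory and the error separately,
the average cost stays within a factor of the LQR cost that depends only on the two
weights. For total weight $\kappa\ge1$ and large effective dimension, the best
factor tends to $\kappa$ with resets and to $\kappa+1$ with interpolation. The
additional unit arises because interpolation puts parts of the same disturbance
into both the nominal state and the error, and the objective ignores their
correlation.

The extremal plants have high order and large gains, and we make no claim about the
size of the loss in typical applications. We have not determined the exact constant
for $\kappa<1$, nor that for interpolation over all effective dimensions when
$\mu>0$. For \cite{source}, the latter remains between $3$ and $4$.

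\begin{thebibliography}{10}
\bibitem{mayne}
D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of
constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41,
no.~2, pp.~219--224, 2005.

\bibitem{source}
H.~Schl\"uter and F.~Allg\"ower, ``Stochastic model predictive control using initial
state and variance interpolation,'' 2023, arXiv:2304.07122.

\bibitem{farina}
M.~Farina, L.~Giulioni, L.~Magni, and R.~Scattolini, ``A probabilistic approach to
model predictive control,'' in \emph{Proc.\ 52nd IEEE Conf.\ Decision and Control},
2013, pp.~7734--7739.

\bibitem{hewing18}
L.~Hewing and M.~N. Zeilinger, ``Stochastic model predictive control for linear
systems using probabilistic reachable sets,'' in \emph{Proc.\ 57th IEEE Conf.\
Decision and Control}, 2018, pp.~5182--5188.

\bibitem{kz22}
J.~K\"ohler and M.~N. Zeilinger, ``Recursively feasible stochastic predictive control
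using an interpolating initial state constraint,'' \emph{IEEE Control Systems
Letters}, vol.~6, pp.~2743--2748, 2022. Extended version: arXiv:2203.01073.

\bibitem{sa22}
H.~Schl\"uter and F.~Allg\"ower, ``Stochastic model predictive control using initial
state optimization,'' in \emph{Proc.\ 25th Int.\ Symp.\ Mathematical Theory of
Networks and Systems}, 2022, pp.~454--459.

\bibitem{pan}
G.~Pan, R.~Ou, and T.~Faulwasser, ``Data-driven stochastic output-feedback predictive
control: Recursive feasibility through interpolated initial conditions,'' 2022,
arXiv:2212.07661.

\bibitem{hewing20}
L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively feasible stochastic
model predictive control using indirect feedback,'' \emph{Automatica}, vol.~119,
109095, 2020.

\bibitem{kzrelax}
J.~K\"ohler and M.~N. Zeilinger, ``A model predictive control framework with robust
stability guarantees under unbounded disturbances,'' arXiv:2207.10216.

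\bibitem{scokaert}
P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings, ``Suboptimal model predictive
control (feasibility implies stability),'' \emph{IEEE Trans.\ Autom.\ Control},
vol.~44, no.~3, pp.~648--654, 1999.
\end{thebibliography}
\end{document}
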